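# Inferring Graphs from Cascades Edge by Edge: Optimal Rates without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Network Inference problem asks for the weighted edges of a hidden graph on $m$ nodes, given cascades that have spread over it. For generalized linear cascades, Pouget-Abadie and Horel bounded the $\ell_2$ error under a restricted eigenvalue assumption. We give a polynomial-time algorithm that needs no eigenvalue, sparsity or minimum-weight assumption. It estimates each weight within $O(\sqrt{(1+B)\log m/V})$, where $B$ bounds the total incoming weight and $V$ is the effective number of trials of that edge. This rate is optimal. For independent cascades with bounded $B$, the algorithm is within a logarithmic factor of the local minimax sample size on every network. Finally, we show that $\Theta(\log m/\log\log m)$ voter trajectories are necessary and sufficient to recover every connected undirected graph of bounded degree. This answers a question of Du, Ha and Solé-Pi.

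## 1. Introduction

A cascade shows when each node was infected, but not by whom. Recovering the graph therefore means dividing the credit for an infection among the nodes that were contagious just before it.

Pouget-Abadie and Horel (2015) treat this task as sparse regression. Consider a node with $s$ parents and weight vector $\theta^*$. Their main theorem states that, from $n$ measurements, the $\ell_1$-penalized maximum likelihood estimator $\tilde\theta$ satisfies with high probability
$$\|\tilde\theta-\theta^*\|_2\le\frac6\gamma\sqrt{\frac{s\log m}{\alpha n}}.\tag{1}$$
Here $\gamma$ is a restricted eigenvalue of the Hessian of the likelihood. The constant $\alpha$ controls the logarithmic derivatives of the link, and in their examples it is essentially the smallest edge weight.

The eigenvalue condition is assumed, and it ties all the edges together. One rarely active parent, or two parents that always act together, spoil (1) for every other edge. We show that this can be avoided. Our contributions are as follows:

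- We build a confidence interval for every weight, whose length depends on how often that edge was tried. The graph and the choice of sources are arbitrary (Theorem 1).
- We deduce an $\ell_2$ bound in which a square root replaces the first power of $\gamma$. The cost of approximate sparsity is only the $\ell_2$ norm of the tail (Corollary 2).
- For independent cascades, we compete on each network with any estimator designed for a neighborhood of that network (Theorem 2).
- We prove that the rate is tight, including the factors $B$ and $\log m$ (Theorem 4).
- We determine how many voter trajectories are needed to recover a bounded-degree graph (Theorems 3 and 5).

Section 2 describes the model and the algorithm. Sections 3 and 4 give the upper and lower bounds, and the proofs are in the Appendix.

**Related Work.** Netrapalli and Sanghavi (2012) recover independent cascade graphs under correlation decay. Abrahao et al. (2013) and Daneshmand et al. (2014) work in continuous time. Hall et al. (2016) and Pandit et al. (2019) prove $\ell_2$ bounds for sparse binary autoregressions.

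The closest entrywise result is that of Chen et al. (2021). For independent cascades with independent sources of probability in $[q,1-q]$, they use the first step of each cascade and reach accuracy $\epsilon$ from $O(\epsilon^{-2}q^{-3}\log m)$ cascades. They assume that one-step infection probabilities stay away from one, and leave dependent sources open.

For the voter model, the bound of Vojnovic and Zhou (2022) depends on a smallest eigenvalue and a smallest weight. Du, Ha and Solé-Pi (2025) find the recovery threshold for random graphs of polynomial degree. They note that $O(\log m)$ trajectories suffice at bounded degree, and ask whether $O(1)$ suffice when the graph is connected.

Our algorithm borrows several ideas. Testing two convex sets through their closest pair goes back to Le Cam (1973) and Birgé (1983), and turning such tests into estimates by bisection is due to Donoho and Liu (1991). Here the closest pair depends on the unknown law of the cascade, so we learn it online, as Degenne et al. (2019) do for bandit alternatives. We use the updates of Kivinen and Warmuth (1997) and a smoothness condition of the type introduced by Bach (2010). Klivans and Meka (2017) also combine multiplicative updates with the conditional randomness of one coordinate, and obtain accuracy $\epsilon$ from $O(\epsilon^{-4}\log m)$ independent samples.

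## 2. Model

### 2.1 Generalized Linear Cascade Models

We use the model of Pouget-Abadie and Horel, without self-loops. At each step some nodes are *contagious*, and all nodes then update independently given the current state. We observe $N$ cascades for $T$ steps each and list their states consecutively. The initial states are arbitrary and may depend on earlier cascades.

Fix a target node $j$. Vectors are indexed by the other nodes. Let $x^t$ indicate the contagious nodes at time $t$, and let $y_t$ indicate that $j$ is contagious at time $t+1$. The set $\mathcal T$ of *measurements* consists of the non-final times at which $j$ is susceptible. For $t\in\mathcal T$,
$$\mathbb P(y_t=1\mid\text{states up to time }t)=f(z_t^*),\qquad z_t^*=\theta^*\cdot x^t .$$
We are given $B>0$ such that $\theta^*$ lies in $\mathcal K=\{\theta\ge0:\|\theta\|_1\le B\}$, and we put $\bar B=\max(B,1)$.

The link $f:[0,B]\to[0,1]$ is $C^2$, and for some $\kappa\ge1$,
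$$0<f'\le\kappa,\qquad |f''|\le\kappa f',\qquad 1-f\le\kappa f'.\tag{L}$$
Every $C^2$ link with positive derivative satisfies (L) for some $\kappa$. The letters $c,C$ denote positive constants depending only on $\kappa$, unless a subscript says otherwise. For $\delta\in(0,1)$, let
$$L=\log\frac{100\,m\log_2(4NT)}{\delta}.$$
Thus $L=O(\log m)$ when $NT\le2^m$ and $1/\delta$ is polynomial in $m$.

### 2.2 Examples

In all four examples of Pouget-Abadie and Horel, $\kappa$ does not depend on $B$ or on the weights.

- *Independent cascades (IC).* Here $f(z)=1-e^{-z}$ and $\kappa=1$. A node is contagious at most once per cascade.
- *Voter model.* Here $f(z)=z$ and $B=\kappa=1$. Every node is always susceptible.
- *Discretized continuous-time cascades.* After rescaling the weights, the link is the IC link.
- *Logistic cascades.* Here $f(z)=1/(1+e^{z_0-z})$ and $\kappa=1+e^{z_0}$.

### 2.3 Estimation by Duels

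Fix a candidate parent $a\ne j$. A *duel* on a cell $[b,b+h]\subseteq[0,B]$ opposes two players, confined to
$$\mathcal K_-=\{\theta\in\mathcal K:\theta_a\le b\},\qquad \mathcal K_+=\{\theta\in\mathcal K:\theta_a\ge b+h\}.$$
They read the data in *rounds*. In the IC model a round is a cascade, and otherwise it is a single measurement. Either way, each node is contagious at most once per round.

Projections minimize $\mathrm{KL}(\theta,\theta')=\sum_i(\theta_i\log(\theta_i/\theta_i')-\theta_i+\theta_i')$ in the first argument. To project onto $\mathcal K_\pm$, one rescales by a common factor and clips coordinate $a$. Each player starts from the projection of $(B/m)\mathbf 1$ onto its set.

At a measurement, the players predict $z_\pm=\theta^\pm\cdot x^t$. Dropping the index $t$, put
$$w=\min(z_-,z_+),\quad r=\min(|z_+-z_-|,1),\quad \phi=\frac r{f(0)+w+r},\quad d=\phi\, r f'(w),$$
with $\phi=0$ if $r=0$. Let $\lambda=e^{-\kappa}/(8\kappa^2)$ and $\nu=\lambda e^{-\kappa}/8$. The player with the smaller prediction gets $\xi=\lambda\phi$, and the other gets $\xi=-\lambda\phi$. For a player with prediction $z$ and $p=f(z)$, define
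$$\psi=\frac{e^{\xi y}}{1-p+pe^\xi},\qquad \beta=\frac{e^\xi-1}{1-p+pe^\xi},\qquad g=\beta f'(z)+2\kappa|\beta|(y-p).$$

After each round, the player multiplies every $\theta_i$ by $\exp(\eta\sum_t g_tx_i^t)$, summing over the round, and projects back onto its set. The first term of $g$ moves the player toward its opponent. The second moves it toward the data, which compensates for the curvature of $f$.

A player's *score* is $\Lambda=\sum_{t\in\mathcal T}(\log\psi_t-\nu d_t)$. The player is *rejected* if $\Lambda>\tau=C_0\bar BL$. The constants $\eta$ and $C_0$ depend only on $\kappa$ and are fixed in the proof of Lemma 2.

**The search.** Start from the interval $[0,B]$. At level $k=0,\dots,\lceil\log_2NT\rceil$, let $h_k=2^{-k}B/6$. The current interval consists of at most six cells of the grid $h_k\mathbb Z$.

1. Run a duel on each of these cells $[b,b+h_k]$.
2. Delete $[0,b)$ if player $-$ is rejected, and delete $(b+h_k,B]$ if player $+$ is rejected.
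3. Stop if the remaining interval is longer than $3h_k$.

Call the final interval $I_a$, and let $\hat\theta_a=\min I_a$ (zero if $I_a$ is empty). The cost is $O(mNT\log(2NT))$ arithmetic operations for each $a$.

## 3. Results

### 3.1 Main Theorem

Let $\mathcal H_t$ be generated by all states before time $t$ and by the states at time $t$ of the nodes other than $a$. Put $\pi_t=\mathbb P(x_a^t=1\mid\mathcal H_t)$. Except at the start of a cascade, $\pi_t$ is simply the transition probability of node $a$.

Let $z_t^a$ be the value of $z_t^*$ with $x_a^t$ set to 1. Let $\omega_t=1$ if $x_i^t=0$ for all $i\ne a$, and $\omega_t=1-\pi_t$ otherwise. The *effective number of trials* of the pair $(a,j)$ is
$$V_a=\sum_{t\in\mathcal T}\pi_t\,\omega_t\,\rho(z_t^a),\qquad \rho(z)=\frac{f'(z)}{1+z}.$$
It adds up the randomness in the state of $a$, discounting times at which $j$ is almost sure to be infected. The algorithm does not need to know it.

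**Theorem 1.** *Assume (L) and $\theta^*\in\mathcal K$. With probability at least $1-\delta$, for all $a\neq j$ we have $\theta_a^*\in I_a$, and*
$$|I_a|\le\epsilon_a:=C\sqrt{\frac{(B+f(0))\,L}{V_a}}\qquad\text{whenever }\epsilon_a\le1 .$$

The proof rests on two lemmas. The first says that any disagreement between the players raises their total score.

**Lemma 1.** *For all data, $\Lambda_-+\Lambda_+\ge2\nu\sum_td_t$.*

Call a player *correct* if its set contains $\theta^*$. The second lemma says that a correct player keeps a low score, and also stays close to the truth wherever the players disagree.

**Lemma 2.** *Let a correct player have score $\Lambda$ and predictions $z_t$. Put $v_t=z_t^*-z_t$ and $D_t=(f(z_t^*)-f(z_t))v_t\ge0$. With probability at least $1-3e^{-L}$,*
$$\Lambda+\nu\sum_t\phi_tD_t\le\tau .$$

The players differ in coordinate $a$, so they must sometimes disagree when $x_a^t$ is random. Once $V_a$ is large enough, the incorrect player is therefore rejected.

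On the event of Theorem 1 we have $0\le\hat\theta\le\theta^*$, which gives edge recovery at once.

**Corollary 1.** *On the same event, $\{a:\hat\theta_a>0\}$ contains only true parents. It contains every parent with $\epsilon_a<\min(\theta_a^*,1)$.*

For example, with $s$ parents whose weights lie between two positive constants, $O(s\log m)$ effective trials per edge suffice on any graph.

### 3.2 Approximate Sparsity

Each coordinate error is also at most $\theta_a^*$. Summing squares gives the following bound.

**Corollary 2.** *On the same event, for every set $S$ on which $\epsilon_a\le1$,*
$$\|\hat\theta-\theta^*\|_2^2\le C(B+f(0))L\sum_{a\in S}\frac1{V_a}+\|\theta^*_{S^c}\|_2^2 .$$
*In particular, if $\theta^*$ is supported on such a set of size $s$, and $V_a\ge\gamma n$ on it, then*
$$\|\hat\theta-\theta^*\|_2\le C\sqrt{\frac{(B+f(0))\,sL}{\gamma n}}.\tag{2}$$

### 3.3 Comparison with the Restricted Eigenvalue Condition

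For independent cascades, the factor $B$ in (2) is already hidden in (1). Apply the eigenvalue condition to the coordinate vectors of the support and sum with weights $\theta_a^*$:
$$\gamma\|\theta^*\|_1\le\frac1n\sum_{t:\,y_t=1}\frac{z_t^*e^{z_t^*}}{(e^{z_t^*}-1)^2}\le\frac1n\sum_{t:\,y_t=1}\frac{1+z_t^*}{e^{z_t^*}-1}\le\frac2\alpha .$$
The last step uses their regularity assumption $1/(e^{z_t^*}-1)\le1/\alpha$.

So for the same $\gamma$ and $B=\|\theta^*\|_1$, (2) is never of larger order than (1), and it can be much smaller. Take a star with $s$ unit weights and independent sources of probability $q\le1/(2s)$. Both versions of $\gamma$ are then of order $q$, and the ratio of (2) to (1) is $O(\sqrt{qs})$.

The two sets of hypotheses are not nested. We need (L) and a bound $B$, and $V_a$ is small if the state of $a$ is nearly predictable. However, clipping $\tilde\theta$ to the intervals $I_a$ can only decrease each coordinate error. The clipped estimator thus keeps (1) whenever (1) holds, and also obeys the entrywise bound of Theorem 1.

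### 3.4 Independent Cascades

Suppose that every node has incoming weight at most $B$. Suppose also that cascades have a single source, or independent sources of probability at most $1/2$. Let $n_a$ count the cascades in which $a$ is contagious while $j$ is susceptible.

Then $\omega_t\rho(z_t^a)\ge c_B$ whenever $\pi_t>0$, so Lemma 3(i) below gives $V_a\ge c_B(n_a-L)/2$. Hence, with probability $1-2\delta$, all intervals satisfy $|I_a|\le C_B\sqrt{L/n_a}$. One would get this rate by seeing the outcome of each individual infection attempt.

For an arbitrary law of the sources, we can compare directly with the best possible estimator.

**Theorem 2.** *Consider i.i.d. IC cascades on any network. Suppose some estimator, using $N_0$ cascades, finds $\theta_a$ within $\epsilon$ with probability at least $2/3$ for every $\theta=\theta^*+\zeta$ with $\zeta\ge0$ and $\|\zeta\|_1\le1$. This estimator may know $\theta^*$, the rest of the network and the law of the sources. If $N\ge C\bar B^2LN_0$, then with probability at least $1-\delta$,*
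$$\theta_a^*\in I_a\qquad\text{and}\qquad|I_a|\le12\bar B\epsilon+\frac{B}{NT}.$$

### 3.5 The Voter Model

In the *standard* voter model on an undirected graph, the initial opinions are independent fair bits. At every step, each node copies a uniformly chosen neighbor. A node may see disagreement among its neighbors at only a tiny fraction of the steps, so it matters that Theorem 1 counts effective trials.

**Theorem 3.** *Let $G$ be connected with maximum degree $\Delta$, and let $m$ be large in terms of $\Delta$. From $N=\lceil C_\Delta\log m/\log\log m\rceil$ standard voter trajectories of length $m$, the algorithm recovers $G$ exactly with probability at least $1-2/m$.*

## 4. Lower Bounds

The rate of Theorem 1 cannot be improved in general. The proof hides many weak confounders, following an idea of Cai and Guo (2017) for Gaussian regression.

**Theorem 4.** *Let $m$ be large, $B\ge1$ and $B\log m\le N\le\sqrt m/B$. For every estimator of $\theta_a^*$ there is an IC instance, with i.i.d. cascades and $\theta^*\in\mathcal K$, in which $V_a\ge cN$ with probability at least $1-e^{-cN}$, and yet the error is at least $c\sqrt{B\log m/N}$ with probability at least $1/3$.*

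Theorem 3 is also tight. In particular, the answer to the question of Du, Ha and Solé-Pi is negative.

**Theorem 5.** *For every large $m$ there is a connected graph on $m$ nodes, of maximum degree 5, with the following property. If its nodes are labeled uniformly at random, no estimator recovers it with probability above $1/10$ from $N\le c\log m/\log\log m$ standard voter trajectories, even of infinite length.*

## 5. Future Work

Theorem 4 uses correlated sources and many weak edges, so better rates may hold for very sparse graphs. We have not optimized the powers of $B$ in Theorem 2 or the dependence on $\Delta$ in Theorem 3. Signed weights and hard thresholds fall outside our assumptions, and we have not tested the algorithm experimentally.

## 6. Appendix

### 6.1 Two Tools

**Lemma 3.** *Let $(W_t)$ be a finite adapted sequence, and let $\mathbb E_t$ denote expectation given the preceding $\sigma$-field. Each of the following holds with probability at least $1-e^{-L}$.*

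*(i) If $0\le W_t\le R$, then $\sum W_t\le2\sum\mathbb E_tW_t+RL$.*

*(ii) If $0\le W_t\le R$, then $\sum\mathbb E_tW_t\le2\sum W_t+2RL$.*

*(iii) If $|W_t|\le R$ and $\mathbb E_tW_t=0$, then $\sum W_t\le R^{-1}\sum\mathbb E_tW_t^2+RL$.*

*Proof.* With $x=W_t/R$, use respectively $e^x\le1+2x$, $e^{-x}\le1-x/2$ and $e^x\le1+x+x^2$. Each yields an exponential supermartingale, and Markov's inequality concludes. ∎

**Lemma 4.** *Under (L), for $z,z'\in[0,B]$:*

*(a) $f'(z')\le e^\kappa f'(z)$ if $|z'-z|\le1$.*

*(b) $|f(z')-f(z)|\ge e^{-\kappa}\min(|z'-z|,1)f'(z)$.*

*(c) $(1+z'-z)f'(z')\le Cf'(z)$ if $z\le z'$.*

*(d) $|f(z')-f(z)-f'(z)(z'-z)|\le\kappa(f(z')-f(z))(z'-z)$.*

*Proof.* Part (a) follows from $|(\log f')'|\le\kappa$, and (b) follows by integration.

For (c), part (a) lets us assume $z'\ge z+1$. Since $(1-f)'\le-(1-f)/\kappa$, part (b) gives
$$f'(z')\le e^\kappa(1-f(z'-1))\le e^{\kappa-(z'-z-1)/\kappa}(1-f(z))\le\kappa e^{\kappa-(z'-z-1)/\kappa}f'(z).$$

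For (d), every $u$ between $z$ and $z'$ satisfies $|f'(u)-f'(z)|\le\kappa|f(z')-f(z)|$. Integrate over $u$. ∎

### 6.2 Proofs of Section 3

**Proof of Lemma 1.** Let $p=f(w)\le q$ be the two predicted probabilities, and let $\xi=\lambda\phi\le1/8$. Whatever the value of $y$,
$$\frac1{\psi_-\psi_+}=1+p(1-q)(e^\xi-1)+q(1-p)(e^{-\xi}-1)\le1-\xi(1-\xi)(q-p)+2\xi^2p(1-p).$$
By Lemma 4(b), $\phi(q-p)\ge e^{-\kappa}d$. By (L), $p\le\kappa(f(0)+w)$ and $1-p\le\kappa f'(w)$, so $\phi^2p(1-p)\le\kappa^2d$. Therefore
$$\log(\psi_-\psi_+)\ge\left(\tfrac78-\tfrac14\right)\lambda e^{-\kappa}d\ge4\nu d .$$
Subtract $2\nu d$ and sum over $t$. ∎

**Proof of Lemma 2.** Here $\mathbb E_t$ conditions on all states up to time $t$, and $\mu=f(z^*)$. Since $|\xi|\le1/8$, we have $\lambda\phi/2\le|\beta|\le2\lambda\phi$, and hence $|g|\le1$.

*Step 1: linearization.* We have $\mathbb E_t\psi=1+\beta(\mu-p)\le e^{\beta(\mu-p)}$. By Markov's inequality, with probability $1-e^{-L}$,
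$$\sum\log\psi\le\sum\beta(\mu-p)+L .$$
Put $W=2\kappa|\beta|(\mu-y)v$. Lemma 4(d) gives
$$\beta(\mu-p)\le\beta f'(z)v+\kappa|\beta|D=gv-\kappa|\beta|D+W .$$
Now $\mathbb E_tW=0$ and $|W|\le2\kappa\bar B$. By (L), Lemma 4(b) and $|v|\le\bar B$,
$$\mathbb E_tW^2\le4\kappa^3|\beta|v^2f'(z^*)\le4\kappa^3e^\kappa\bar B|\beta|D .$$
Apply Lemma 3(iii) with $R=8\kappa^2e^\kappa\bar B$, and use $\kappa|\beta|/2\ge2\nu\phi$. This gives
$$\sum\log\psi\le\sum gv-2\nu\sum\phi D+C\bar BL.\tag{3}$$

*Step 2: regret.* For one round, let $G=\sum_tg_tx^t$. Each node is contagious at most once, so $|G_i|\le1$ and $G_i^2=\sum_tg_t^2x_i^t$. For $\eta\le1$, the multiplicative update changes $\mathrm{KL}(\theta^*,\theta)$ by
$$-\eta\,\theta^*\cdot G+\sum_i\theta_i(e^{\eta G_i}-1)\le-\eta\sum_tg_tv_t+\eta^2\sum_tz_tg_t^2 .$$
Projecting onto a closed convex set containing $\theta^*$ does not increase this divergence (Cesa-Bianchi and Lugosi, 2006, Lemma 11.3). The divergence is nonnegative and initially at most $B(1+\log m)$. Hence
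$$\sum gv\le\frac{B(1+\log m)}\eta+\eta\sum zg^2.\tag{4}$$

*Step 3: the second-order term.* Since $(y-p)^2\le(1-y)+(1-p)$, condition (L) gives
$$\mathbb E_t[zg^2]\le C\phi^2z\,(f'(z)+f'(z^*)).$$
We claim that the right side is at most $C(d+\phi D)$.

First, $\phi z\le r(1+z-w)$. Indeed, if $r<1$ then $z\le w+r$, and if $r=1$ then $\phi\le1/(1+w)$. Lemma 4(c) now gives $\phi^2zf'(z)\le Cd$.

If $|v|\le1$, Lemma 4(a) gives the same bound for $\phi^2zf'(z^*)$. If $|v|>1$, we use $z-w\le|v|+(z^*-w)_+$ and Lemma 4(b,c):
$$\phi^2zf'(z^*)\le2\phi|v|f'(z^*)+\phi r(z^*-w)_+f'(z^*)\le C\phi D+Cd .$$
This proves the claim. Since $zg^2\le\bar B$, Lemma 3(i) yields
$$\sum zg^2\le C'\sum(d+\phi D)+\bar BL,$$
where $C'$ does not depend on $\eta$.

Take $\eta=\min(1,\nu/C')$. Combining the last display with (3) and (4) gives $\Lambda+\nu\sum\phi D\le C_0\bar BL$ for a constant $C_0$. We used three events, each failing with probability at most $e^{-L}$. ∎

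**Proof of Theorem 1.** Call a level-$k$ duel *relevant* if one of its players is correct and its cell lies in $[\theta_a^*-6h_k,\theta_a^*+6h_k]$. Over all $a$ and $k$, this is a deterministic list of at most $12m\log_2(4NT)$ duels. For each one we use Lemma 2 and one application of Lemma 3 below. All these events hold together with probability at least $1-\delta$.

*Coverage.* The point $\theta_a^*$ can be deleted only by rejecting a correct player. While the current interval contains $\theta_a^*$, every duel that is run and has a correct player is relevant. By Lemma 2 and induction, $\theta_a^*\in I_a$.

*Power.* Suppose that a relevant duel of width $h$ fails to reject its incorrect player. Lemmas 1 and 2 then give $\sum(d+\phi D)\le2\tau/\nu$.

If $|v|\le1$, then $d\ge c\phi rf'(z^*)$ by Lemma 4(a,c). If $|v|>1$, then $D\ge c|v|f'(z^*)$ by Lemma 4(b). Therefore
$$\sum_t\phi_tr_t(1+|v_t|)f'(z_t^*)\le C\bar BL.\tag{5}$$
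The denominator of $\phi$ is at most $f(0)+B$, and also at most $2+z^*+|v|$. So it is at most $2\min(1,f(0)+B)(1+z^*)(1+|v|)$. Since $\bar B\min(1,f(0)+B)\le B+f(0)$, we obtain
$$\sum_tr_t^2\rho(z_t^*)\le C(B+f(0))L.\tag{6}$$

The event $\{t\in\mathcal T\}$ and the vectors $\theta^\pm$ used at time $t$ are $\mathcal H_t$-measurable, because $j\ne a$. Given $\mathcal H_t$, the difference $z_+-z_-$ takes one value for each value of $x_a^t$. These two values differ by at least $h$, so one of them has modulus at least $h/2$. If the other coordinates of $x^t$ vanish, it is the value for $x_a^t=1$.

Lemma 4(c) gives $\rho(z_t^*)\ge c\rho(z_t^a)$. Thus, for $t\in\mathcal T$,
$$\mathbb E[r_t^2\rho(z_t^*)\mid\mathcal H_t]\ge c\min(h,1)^2\,\pi_t\omega_t\rho(z_t^a).$$
The summands in (6) are at most $\kappa B$. Lemma 3(ii), for the filtration $(\mathcal H_t)$, then yields
$$\min(h,1)^2V_a\le C_1(B+f(0))L,$$
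where we may take $C_1\ge\kappa$. Let $\epsilon^2=2C_1(B+f(0))L/V_a$, and suppose $\epsilon\le1$. We conclude that every relevant duel with $h\ge\epsilon$ rejects its incorrect player.

*Length.* Consider a level with $h=h_k\ge\epsilon$, and a grid cell $[b,b+h]$ containing $\theta_a^*$. Each adjacent cell that lies in the current interval gives a relevant duel. The next interval therefore lies in $[b-h,b+2h]$, and the search continues.

Since $V_a\le\kappa NT$, we have $\epsilon\ge\epsilon^2\ge B/(NT)$, which exceeds the last $h_k$. The search thus reaches a level with $h_k<\epsilon$, and $|I_a|\le6\epsilon$. ∎

**Proof of Theorem 2.** For fixed $\theta^\pm\in\mathcal K$, let
$$J(\theta^-,\theta^+)=\mathbb E\sum_t\phi_tr_te^{-z_t^*},$$
summing over the measurements of one cascade drawn under $\theta^*$. Write $H^2$ for one minus the Hellinger affinity. We claim that the laws of one cascade under the two vectors $\theta^*+\theta^\pm/\bar B$ satisfy
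$$H^2\le\bar BJ/2.\tag{7}$$

Run the cascade with all infection attempts on $j$ suppressed. This trajectory does not depend on the weights into $j$. The true cascade is obtained from it and from the infection time of $j$, by a randomization that does not depend on those weights either. So it suffices to bound the expected value of $H^2$ for the infection time, conditionally on this trajectory. Cascades in which $j$ is a source contribute zero.

For two sequences of infection probabilities $p_t$ and $q_t$, telescoping gives
$$H^2=\sum_t\Big(\prod_{t'<t}\sqrt{(1-p_{t'})(1-q_{t'})}\Big)H^2(\mathrm{Ber}(p_t),\mathrm{Ber}(q_t)).$$
The product is at most $\exp(-\sum_{t'<t}z_{t'}^*)$. This is the conditional probability under $\theta^*$ that $t$ is a measurement.

Each Bernoulli law is a mixture. With probability $1-e^{-z^*}$ it returns 1, and otherwise it reports whether a Poisson variable of mean $z_\pm/\bar B$ is positive. Convexity and data processing bound the last factor by
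$$e^{-z^*}\frac{(\sqrt{z_+}-\sqrt{z_-})^2}{2\bar B}\le e^{-z^*}\frac{(z_+-z_-)^2}{2\bar B(w+r)}\le\frac{\bar B}2e^{-z^*}\phi r .$$
This proves (7).

Now let $h>2\bar B\epsilon$ and $\theta^\pm\in\mathcal K_\pm$. The assumed estimator forces total variation at least $1/3$ between the two laws of $N_0$ cascades. Total variation is at most $\sqrt{2N_0H^2}$, so $J\ge1/(9\bar BN_0)$.

The players' vectors are fixed during each cascade, and $\sum_t\phi_tr_te^{-z_t^*}\le2B$ within a cascade. By Lemma 3(ii), applied cascade by cascade, the left side of (5) is at least $N/(18\bar BN_0)-BL$. This contradicts (5) when $N\ge C\bar B^2LN_0$.

Hence every relevant duel with $h>2\bar B\epsilon$ rejects its incorrect player. As in Theorem 1, the search either reaches a level with $h_k\le2\bar B\epsilon$ or completes its last level. ∎

**Proof of Theorem 3.** Apply Theorem 1 to every target $j$ with $\delta=m^{-2}$, and output $\{a,j\}$ whenever $\hat\theta_a>0$. Every edge has an endpoint $a$ of degree at least 2, and all edge weights are at least $1/\Delta$. By Corollary 1, it suffices to show that $V_a\ge C\Delta^2L$ for each such $a$.

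*A random walk estimate.* Let $P$ be simple random walk on $G$, and let $Q=(I+P)/2$. The return probability $Q^t(a,a)$ is within $\sqrt2\Delta^{5/2}/\sqrt t$ of its stationary value (Levin, Peres and Wilmer, 2009, Theorem 17.17). Return probabilities of $P$ at even times are nonincreasing, so $P^{2t}(a,a)\le2Q^{2t}(a,a)$. By reversibility, for $1\le t\le m$ and every node $i$,
$$P^t(a,i)\le\sqrt{\Delta P^{2t}(a,a)}\le C_\Delta t^{-1/4}.$$

*Node $a$ changes its opinion often.* Write $X^t$ for the opinions at time $t$ of a trajectory. Let $t_1$ be a large even constant and $t_{k+1}=t_k^8$. Let $K$ be the last index with $t_K<m$, so that $K\ge c_\Delta\log\log m$.

Trace each opinion $X_a^{t_k}$ back to time 0. These lineages are coalescing random walks (Holley and Liggett, 1975). Given the first $k$ lineages and their opinions, the next one meets one of them with probability at most
$$C_\Delta k(t_k+1)(t_{k+1}-t_k)^{-1/4}\le\tfrac12 .$$
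If it meets none, it carries a fresh fair bit. So $X_a^{t_{k+1}}\ne X_a^{t_k}$ with conditional probability at least $1/4$. By Lemma 3(ii), the number $F$ of such changes over all trajectories is at least $N(K-1)/8-L$.

*Changes produce effective trials.* For $t\le m-3$, let $E_t$ be the event that some neighbor of $a$ has, at time $t+1$, an opinion different from $X_a^t$. Each change counted by $F$ yields a distinct $t$ with $X_a^{t+2}\ne X_a^t$, and this implies $E_t$.

Let $E_t'$ be the event that the neighbors of $a$ disagree with each other at time $t+1$. They update independently, there are at least two of them, and each copies $a$ with probability at least $1/\Delta$. Hence $\mathbb P(E_t'\mid X^t)\ge\mathbb P(E_t\mid X^t)/\Delta^2$. By Lemma 3(i,ii), at least $(F-L)/(4\Delta^2)-L$ of the events $E_t'$ occur.

On $E_t'$ we have $\pi_{t+2}(1-\pi_{t+2})\ge1/(2\Delta)$. Since $\rho\ge1/2$, it follows that $V_a\ge c_\Delta NK-CL$ for every target. As $L=O(\log m)$, this is large enough. The total failure probability is at most $m\delta+3me^{-L}\le2/m$. ∎

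### 6.3 Proof of Theorem 4

Let $\epsilon=c_1\sqrt{B\log m/N}$, where $c_1\le1/2$ is a small constant. Put
$$k=\lfloor B/\epsilon\rfloor,\qquad b=1-e^{-\epsilon},\qquad q_0=q=\frac1{8B},\qquad q_1=(1+\epsilon)q .$$
For large $m$ we have $k\le m^{1/4}$.

All edges point to $j$, which is never a source. A node $o$ is always a source, and $a$ is a source with probability $1/2$. From the remaining nodes, form $k$ blocks of equal size $M\ge m^{3/4}/2$. A cascade reduces to its sources $x$ and the outcome $y$ at $j$.

*The instances.* Let $S$ contain one node from each block. Under $P_S$, the weights are $\epsilon\mathbf 1_S$, so $\theta_a^*=0$. Given $x_a=i$, the remaining nodes are independent sources, with probability $q_i$ on $S$ and $q$ elsewhere. Then
$$P_S(y=0\mid x_a=i)=\sigma_i:=(1-q_ib)^k,\qquad\text{with }\tfrac1{32}\le kq_ib\le\tfrac3{16}.$$

Under $P_0$, the remaining nodes are independent sources with probability $q$. The only nonzero weights are
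$$\theta_o^*=-\log\sigma_0,\qquad\theta_a^*=\log(\sigma_0/\sigma_1)\ge kqb\epsilon\ge\epsilon/32 .$$
Their sum is at most $3/8$. The pair $(x_a,y)$ has the same law in all instances.

*The instances are close.* Fix $x_a=i$. Let $A_S$ be the density of the block nodes under $P_S$, relative to $P_0$. Let $A_S'$ be the same density given also $y=0$. Given $y=1$, the density is $(A_S-\sigma_iA_S')/(1-\sigma_i)$.

Both $A_S$ and $A_S'$ describe product laws. Their parameters on $S$ are $q_i$ and $q_i(1-b)/(1-q_ib)$, both within $q\epsilon$ of $q$. Let $l=|S\cap S'|$. The inner product of either density for $S$ with either density for $S'$ is therefore $(1+\chi)^l$, for some $|\chi|\le\epsilon^2/B$. Since $1-\sigma_i\ge c$, one cascade satisfies
$$\mathbb E_0\Big[\frac{dP_S}{dP_0}\frac{dP_{S'}}{dP_0}\Big]\le1+C(e^{l\epsilon^2/B}-1)\le e^{Cl\epsilon^2/B}.$$

For independent uniform $S$ and $S'$, the overlap $l$ is $\mathrm{Bin}(k,1/M)$. The chi-square divergence of the mixture of the $P_S^{\otimes N}$ from $P_0^{\otimes N}$ is thus at most $\exp(km^{Cc_1^2}/M)-1$. This tends to zero if $Cc_1^2\le1/4$. So any estimator errs by at least $\epsilon/64$, with probability at least $1/3$, on one of the instances.

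*Effective trials.* Under $P_0$, the first step of each cascade has $\pi=1/2$ and $z^a\le1$.

Under $P_S$, the number $Z$ of sources in $S$ is at most $1/\epsilon$ with probability at least $3/4$, by Markov's inequality. In that case $z^a\le1$ and
$$\frac\pi{1-\pi}=(1+\epsilon)^Z\Big(\frac{1-q_1}{1-q}\Big)^{k-Z}\in[6/7,\,e].$$
In both cases a Chernoff bound gives $V_a\ge cN$ with probability at least $1-e^{-cN}$. ∎

### 6.4 Proof of Theorem 5

A node never changes its opinion if all its ancestors at time 0 agree. Derrida, Hakim and Pasquier (1995) used this link with coalescing walks on the line. We build a graph in which many nodes have only $O(\log\log m)$ ancestors on average.

*The graph.* For every large $M$ there is a 4-regular graph on $M$ nodes whose random walk has all nontrivial eigenvalues in $[-0.9,0.9]$ (Friedman, 2008). We call it an expander.

Set $M_{K-1}=\lceil m^{2/3}\rceil$ and, going down, $M_{k-1}=\lceil M_k^{2/3}\rceil$. Stop at the last value above a large absolute constant, and call that value $M_0$. Then $M_0=O(1)$ and $K=O(\log\log m)$.

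An *arm* is a chain consisting of a path with $M_0$ edges, an expander $H_1$ on $M_1$ nodes, a path with $M_1$ edges, and so on. It ends with $H_{K-1}$ and a path with $M_{K-1}$ edges. Attach $\lfloor m^{1/6}\rfloor$ arms by their ends to a central expander $H_K$, built on the remaining $M_K=m-O(m^{5/6})$ nodes. All attachment points are distinct, so the maximum degree is 5. The *tip* of an arm consists of its first two nodes, which have degrees 1 and 2.

*Ancestors.* Fix an arm and one trajectory. Let $\mathcal A_t$ be the set of time-$t$ ancestors of the tip's opinions at all times $t'\ge t$. All the $\mathcal A_t$ have the same law. To get $\mathcal A_{t-1}$, each particle of $\mathcal A_t$ takes an independent random walk step, coinciding particles merge, and the tip is added.

Put $u(x)=\mathbb P(x\in\mathcal A_0)/\deg x$. Let $\mu(x)\ge0$ be the expected number of particles lost by merging at $x$ in one step. Off the tip, stationarity gives $\mu(x)=\sum_{y\sim x}(u(y)-u(x))$. So for every set $R$ avoiding the tip,
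$$\sum_{x\in R}\mu(x)=\sum_{x\in R,\ y\notin R,\ y\sim x}(u(y)-u(x)).\tag{8}$$

Let $U_k=\max_{H_k}u$ and $U_0=1$. Let $R_k$ be the part of the graph beyond the middle of the path leading to $H_k$, as seen from the tip, and put $J_k=\sum_{x\in R_k}\mu(x)$. Identity (8) has three consequences.

1. Beyond a bridge, $u$ is at most its value at the near end of the bridge. Otherwise, apply (8) to the set of maximizers beyond the bridge.
2. Each edge in the first half of the path leading to $H_k$, except the edge inside the tip, lowers $u$ by at least $J_k$. Hence $J_k\le3U_{k-1}/M_{k-1}$.
3. Across any edge inside $R_k$, the function $u$ changes by at most $J_k$. To see this, apply (8) to a sublevel set of $u$ in $R_k$. All boundary terms are then nonnegative.

*Each expander holds few particles.* Choose $\ell=O(\log M_k)$ so that all $\ell$-step probabilities of the walk on $H_k$ alone lie in $[0.9/M_k,1.1/M_k]$. Call a node *bad* if this walk, started there, hits an attachment point before time $\ell$ with probability above $0.1$. There are at most $M_{k-1}^{1/4}$ attachment points. Since the walk is doubly stochastic, there are at most $10\ell M_{k-1}^{1/4}$ bad nodes.

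Take two nodes that are not bad. Let $p,p'$ be the time-$\ell$ laws of their walks, killed at attachment points. Each has mass at least $0.9$ and entries at most $b=1.1/M_k$. From $\sum(b-p)(b-p')\ge0$ we get $\sum pp'\ge1/(2M_k)$. So two particles at these nodes merge within $\ell$ steps with probability at least $1/(2M_k)$. Particles starting in $H_k$ stay in $R_k$ during these steps, because $M_0$ is large.

Let $Z_k=|\mathcal A_0\cap H_k|$, and let $Z_k'$ count those particles that are not on bad nodes. Split the latter into disjoint pairs and run the stationary system for $\ell$ steps. The number of particles lost in $R_k$ is at least the number of pairs that merge. Therefore $\mathbb E\lfloor Z_k'/2\rfloor\le2M_k\ell J_k$.

Write $A_k=M_kU_k$. Using consequences 1 and 2 and $M_k\le M_{k-1}^{3/2}$,
$$\mathbb E(Z_k-1)_+\le4M_k\ell J_k+50\ell M_{k-1}^{1/4}U_{k-1}\le CA_{k-1}\frac{\log M_{k-1}}{\sqrt{M_{k-1}}}.\tag{9}$$
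The diameter of $H_k$ is at most $\ell$, so consequence 3 gives $\mathbb EZ_k\ge M_k(U_k-\ell J_k)$. For large $M_0$, these bounds imply $A_k\le1+A_{k-1}/2$. Since $A_0=M_0$, we get $A_k\le M_0$ for all $k$.

By consequence 1, each path and each expander of the arm then holds $O(1)$ particles in expectation, and so does the center. The other arms hold $O(m^{5/6}U_K)=O(m^{-1/6})$ particles in expectation. Hence
$$\mathbb E|\mathcal A_0|\le CK .$$
Moreover, by (9), with probability $1-O(m^{-1/6})$ the set $\mathcal A_0$ avoids the other arms and has at most one point in the center.

*Many tips never change.* Call an arm *quiet* if this last property holds in all $N$ trajectories, and its $N$ ancestor sets have total size at most $100CNK$. An arm fails to be quiet with probability at most $0.01+o(1)$. So at least half the arms are quiet with probability at least $0.98-o(1)$.

Condition on all copying choices and on the initial opinions in the center. For a quiet arm, consider the event that its ancestors agree in each trajectory. This event depends only on the initial opinions inside that arm, so these events are independent across quiet arms. Each has probability at least $2^{-100CNK}$, which is at least $m^{-1/12}$ if $c$ is small.

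There are $\lfloor m^{1/6}\rfloor$ arms. So with probability at least $0.97$, there are ten arms whose two tip nodes have identical histories in all trajectories.

Swapping the two tip labels in such an arm changes the labeled graph but leaves the data unchanged. On this event there are thus $2^{10}$ distinct graphs with the same prior probability and the same likelihood as the true one. Any estimator therefore succeeds with probability at most $0.03+2^{-10}<1/10$. ∎
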